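# CONVERSE THEOREMS FOR DECOMPOSABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A function is decomposable at a point, in the sense of Shapiro, if its increment is locally a sublinear function of a smooth mapping that vanishes at the point. We ask which functions have this form with a real-valued sublinear function. For $C^1$ mappings they are exactly the real-valued amenable functions, so every real-valued convex function is decomposable at every point. A lower-$C^2$ function definable in an o-minimal structure is partly smooth along a $C^2$ manifold on which it is $C^2$ if and only if it has a $C^1$ decomposition that is clean along the manifold. For $C^2$ and $C^3$ mappings we characterize decomposability of continuous subanalytic functions by a two-point condition, which is decidable for semialgebraic functions. From $C^4$ on, the class does not depend on the order of smoothness, and the mapping can be taken to consist of the monomials of degree one to four. Examples show that definability and subanalyticity cannot simply be omitted.

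*Key words.* Nonsmooth optimization, decomposable functions, amenable functions, partly smooth functions, o-minimal structures.

**1. Introduction.** The local theory of nonsmooth optimization usually starts from an assumption on how the nonsmoothness is organized. Shapiro (2003) proposed to assume a formula,

$$f(x)=f(\bar x)+g(F(x)),\tag{1.1}$$

valid on a neighborhood $\mathcal O$ of the reference point $\bar x\in\mathbb R^n$.

DEFINITION 1.1. The function $f$ is *$C^k$-decomposable* at $\bar x$ if (1.1) holds for some $m$, some $C^k$ mapping $F\colon\mathcal O\to\mathbb R^m$ with $F(\bar x)=0$, and some convex positively homogeneous function $g\colon\mathbb R^m\to\mathbb R$.

As in §§3–5 of Shapiro (2003), we take $g$ real valued. The extended-valued case is settled in Example 2.1. Thus $g$ is the support function of the compact set $C:=\partial g(0)$, and it is linear on the subspace $L:=\{y: g(y)+g(-y)=0\}$.

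Decomposable functions are amenable. Shapiro proved that they are semismooth, strongly so if $k\ge2$. He also proved that they are partly smooth in the sense of Lewis (2002) under the nondegeneracy condition

$$DF(\bar x)\mathbb R^n+L=\mathbb R^m.\tag{1.2}$$

He placed the class informally between the amenable and the fully amenable functions, and supported its richness by examples. In this paper we work in the opposite direction and construct $g$ and $F$ from properties of $f$. Two notions are needed to describe the results.

DEFINITION 1.2. Let $\mathcal M$ be a manifold through $\bar x$. The decomposition (1.1) is *clean along* $\mathcal M$ if $F(x)\in L$ for all $x\in\mathcal M$ near $\bar x$, and $DF(\bar x)^{-1}L=T_{\mathcal M}(\bar x)$.

A nondegenerate decomposition is clean along $F^{-1}(L)$.

DEFINITION 1.3. Let $k\ge2$, and let $\omega$ be a modulus, i.e., a nonnegative nondecreasing function with $\omega(0+)=0$. The function $f$ has *ties of order $k$* at $\bar x$, with modulus $\omega$, if there are $K,\delta>0$ with the following property. For every $p\ne\bar x$ there is a polynomial $P$ of degree at most $k$, with coefficients bounded by $K$, such that for both $y=\bar x$ and $y=p$,

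$$(f-P)(x)\ge(f-P)(y)-\omega(s)s^{k-2}\|x-y\|^2\quad\text{whenever } s:=\|x-\bar x\|+\|p-\bar x\|\le\delta.\tag{1.3}$$

In words, a bounded polynomial perturbation makes $\bar x$ and any prescribed nearby point minimizers simultaneously, up to a small error. We prove the following.

(a) A real-valued function is $C^1$-decomposable at $\bar x$ if and only if it is amenable there (Theorem 4.1).

(b) A definable lower-$C^2$ function is partly smooth along a $C^2$ manifold on which it is $C^2$ if and only if it has a $C^1$ decomposition that is clean along that manifold (Theorem 4.2).

(c) For $k\ge2$, a continuous subanalytic function is $C^k$-decomposable if and only if it has ties of order $k$ (Theorem 5.2). For arbitrary functions, ties are necessary, and ties with a modulus $O(|\log s|^{-\gamma})$, $\gamma>0$, are sufficient (Theorem 5.1).

(d) An arbitrary function is $C^4$-decomposable if and only if it has ties of order four with $\omega=0$. One polynomial mapping $F$ then serves for all such functions (Theorem 5.3).

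Decomposability, like the cone reducibility of Bonnans and Shapiro (2000), has mostly been used as a hypothesis; see Davis et al. (2021) and Ouyang and Milzarek (2023a, b). The closest earlier work on our question is Hare (2006), which compares decomposability with partial smoothness and related notions and gives examples separating these classes. We know of no earlier result of the form (a)–(d). Statement (d) is an analogue of Rockafellar's theorem that the lower-$C^k$ classes coincide for $k\ge2$ (Rockafellar and Wets 1998, §10.F). Our constructions use partitions of unity in the manner of Whitney (1934), together with the embedding theorems of Assouad (1983) and Foias and Olson (1996).

Recall that $f$ is *lower-$C^2$* near $\bar x$ if $f+\rho\|\cdot\|^2$ is real valued and convex near $\bar x$ for some $\rho\ge0$. This property is preserved by $C^2$ changes of variables and by adding $C^2$ functions. Suppose that such an $f$ is $C^2$ on a $C^2$ manifold $\mathcal M\ni\bar x$. Then partial smoothness of $f$ at all points of $\mathcal M$ near $\bar x$ amounts to two conditions:

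(P1) $\partial f$ is continuous on $\mathcal M$ near $\bar x$, in the Hausdorff metric.

(P2) $f'(\bar x,h)+f'(\bar x,-h)>0$ for all $h\notin T_{\mathcal M}(\bar x)$.

In that case we say that $f$ is *partly smooth along $\mathcal M$ near $\bar x$*. If (1.1) holds and $F(x)\in L$, then $g(F(x)+\cdot)=g(F(x))+g(\cdot)$, and therefore

$$f'(x,h)=g(DF(x)h),\qquad\partial f(x)=DF(x)^*C.\tag{1.4}$$

"Definable" refers to an o-minimal structure on the real field (van den Dries and Miller 1996). The support function of a set $A$ is $\sigma_A$. The letter $K$ denotes constants that may change from line to line. In proofs we take $\bar x=0$ and $f(0)=0$.

The functions $z^TF$, $z\in C$, are called the *pieces* of (1.1). They minorize $f$, and at each point one of them equals $f$. We use the converse repeatedly.

REMARK 1.1. Let $\Psi$ be a bounded subset of a finite dimensional space of $C^k$ functions vanishing at $0$, and let $f=\sup_{\psi\in\Psi}\psi$ on $\mathcal O$. Then (1.1) holds, with $F$ formed by a basis of that space and $g$ the support function of the set of coefficient vectors of $\Psi$.

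**2. Examples.** The examples of this section explain the hypotheses in (a)–(d).

EXAMPLE 2.1. Suppose that $g$ is only required to be proper, lower semicontinuous and sublinear. Then $f$ has a representation (1.1), with $F$ of class $C^k$ and $F(0)=0$, if and only if, near $0$, it is lower semicontinuous and has a $C^k$ minorant $\psi$ with $\psi(0)=f(0)$.

Necessity holds because $g$ has a linear minorant. For sufficiency, let $\mathcal P$ be the set of quadratic polynomials $P$ with $\|x\|^2P(x)\le(f-\psi)(x)$ on $\mathcal O$. The function $(f-\psi)/\|\cdot\|^2$ is nonnegative and lower semicontinuous off $0$, so it is the supremum of the paraboloids $c-K\|x-p\|^2$ below it. Hence

$$f(x)=\psi(x)+\sup_{P\in\mathcal P}\|x\|^2P(x),$$

which has the form (1.1).

This covers the spectral abscissa, the example left out in Shapiro (2003), at every matrix. For $\psi$ take the mean real part of the eigenvalues issuing from one rightmost eigenvalue. Without finiteness of $g$ or a qualification condition, the representation therefore carries almost no information.

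EXAMPLE 2.2. For $k=1,2,3$, the function $f(x):=-|x|^{k+1/2}$ on $\mathbb R$ is $C^k$, and hence $C^k$-decomposable at $0$. Suppose it were $C^{k+1}$-decomposable. Every piece $\psi$ would satisfy $\psi(0)=\psi'(0)=0$, so the functions $\psi(x)/x^2=\int_0^1(1-t)\psi''(tx)\,dt$ would be bounded in $C^{k-1}$. Their maximum, $-|x|^{k-3/2}$, would then be bounded ($k=1$), be Lipschitz ($k=2$), or have a second derivative bounded below ($k=3$) for small $x>0$. None of these holds. Thus the classes of orders $1,2,3,4$ are distinct.

EXAMPLE 2.3. In (b), $C^1$ cannot be replaced by $C^2$. The convex function $|x|+|x|^{3/2}$ is partly smooth along $\{0\}$ but is not strongly semismooth at $0$.

Nor can "clean" be replaced by "nondegenerate." Following the cross-ratio example of Whitney (1965), let

$$f(u,v_1,v_2):=|v_1|+|v_2|+|v_1-v_2|+|v_1-(2+u)v_2|.$$

This semialgebraic lower-$C^2$ function is partly smooth along the $u$-axis near $0$. Under (1.2), $F^{-1}(L)$ would be a curve through $0$ along which $DF(x)^*$ is one-to-one on the affine hull of $C$. By (1.4), all subdifferentials along this curve would be affinely equivalent to the octagon $\partial f(0)$. Off the $u$-axis the subdifferential is a point or a segment, so the curve is the $u$-axis. But the cross ratio of the four edge directions of $\partial f(u,0,0)$ takes infinitely many values, whereas affinely equivalent octagons allow at most six.

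We say that a metric space has *finite dimension* if, for some $K$ and $D$ and all $\delta\in(0,1]$, it can be covered by $K\delta^{-D}$ balls of radius $\delta$. This property passes to subsets, closures, finite products and Lipschitz images.

EXAMPLE 2.4. Definability cannot be omitted in (b), even for convex functions. Small radial displacements of the vertices of a regular $N$-gon inscribed in the unit circle give a bi-Lipschitz copy of an $N$-dimensional cube in the Hausdorff metric. Choose in it a finite $\delta_N$-separated set with at least $\delta_N^{1-N}$ elements, where $\delta_N<1/N$. List all these polygons, $N\ge3$, in one sequence converging to the unit disc.

Place the $i$th polygon at $t=1/i$, put the disc at $t\le0$, and interpolate by Minkowski combinations. We get a continuous family $C(t)$, $|t|\le1$, that does not have finite dimension on any neighborhood of $t=0$. The convex function

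$$f(u,v):=\max_{|t|\le1}\{2ut-t^2+\sigma_{C(t)}(v)\}$$

satisfies $f(u,0)=u^2$ and $\partial f(u,0)=\{2u\}\times C(u)$ for $|u|<1$. It is therefore partly smooth along the $u$-axis. It has no clean decomposition along this axis, since by (1.4) these subdifferentials would lie in the image of a bounded set of matrices under the Lipschitz mapping $A\mapsto A^*C$.

EXAMPLE 2.5. Ties with an arbitrary modulus do not imply decomposability. Let $r_j:=2^{-j^2}$, $\alpha_j:=2^{-j}$ and $\omega_j:=1/\log j$. Let $B\ge0$ be smooth and supported in $[-\frac14,\frac14]^2$, with $B(0,0)=1$. In polar coordinates $(\varrho,\phi)$ on $\mathbb R^2$, define for large $j_0$

$$f(x):=\|x\|+\sum_{j\ge j_0}b_j(x),\qquad b_j:=\omega_jr_j^2\,B\Big(\frac{\varrho-r_j}{r_j},\frac{\phi-\alpha_j}{\alpha_j}\Big).$$

We first show that $f$ has ties of order two at $0$, with modulus $K/\log\log(1/s)$. If $p$ lies in none of the supports, take $P(x):=p^Tx/\|p\|$. Now let $p\in\operatorname{supp}b_j$. The radial and angular components of $\nabla b_j$ are $O(\omega_jr_j)$ and $O(\omega_jr_j/\alpha_j)$, and $r_j\le\alpha_j^2$. Hence $\lambda:=\nabla f(p)/\|\nabla f(p)\|$ satisfies

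$$\nabla f(p)-\lambda=O(\omega_jr_j),\qquad f(p)-\lambda^Tp=O(\omega_jr_j^2).$$

Choose a symmetric matrix $Q=O(\omega_j)$ with $Qp=\nabla f(p)-\lambda$, and let $P(x):=\lambda^Tx+\frac12x^TQx$. Then $(f-P)(x)\ge-K\omega_j\|x\|^2$. This gives (1.3) for $y=0$, and also for $y=p$ when $\|x-p\|\ge r_j/10$. On the remaining ball, in terms of radial and angular components of $h$,

$$D^2f(x)(h,h)\ge h_\phi^2/\varrho-K\omega_j\big(h_\varrho^2+h_\phi^2/\alpha_j^2\big)\ge-K\omega_j\|h\|^2.$$

Since $\nabla(f-P)(p)=0$, (1.3) holds there too.

Suppose now that (1.1) holds with $F\in C^2$. Write $F(x)=Ax+R(x)$, where $R(0)=0$ and $\|DR(x)\|\le K\|x\|$. Note that $\|A^*z\|\le1$ for $z\in C$. Let $e_j$ be the unit vector with angle $\alpha_j$, and choose $z_j\in C$ with $z_j^TF(r_je_j)=f(r_je_j)$. Then

$$z_j^TR(r_je_j)\ge\omega_jr_j^2,\qquad z_j^TAe_j\ge1-Kr_j.$$

For $j>i$ and $x:=r_ie_j$ we have $f(x)=r_i$. It follows that $z_j^TR(x)\le Kr_ir_j$, while $z_i^TR(x)\ge(\omega_i-K\alpha_i)r_i^2$. Hence $\|z_i-z_j\|\ge c/\log i$ for some $c>0$, all large $i$ and all $j>i$. This is impossible, because a $(c/\log J)$-separated subset of $C\subset\mathbb R^m$ has only $O((\log J)^m)$ points.

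**3. Dimension reduction.** The main difficulty in applying Remark 1.1 is to keep the minorants in a finite dimensional space. In this section we prepare the tools for that.

Function spaces carry the supremum norm unless stated otherwise. If $e$ is a function on a ball $H\subset\mathbb R^n$, bounded by $\Lambda$ and Lipschitz with constant $\Lambda$, then

$$\|e\|_\infty^{n+1}\le K\int_H|e|,\tag{3.1}$$

where $K$ depends only on $H$ and $\Lambda$. Indeed, $|e|\ge\|e\|_\infty/2$ within distance $\|e\|_\infty/(2\Lambda)$ of a maximizer of $|e|$.

DEFINITION 3.1. Let $f$ be Lipschitz near $\bar x$, and let $\mathcal M$ be a set containing $\bar x$. Consider the difference quotients

$$\Delta_{x,t}f(h):=[f(x+th)-f(x)]/t,\qquad\|h\|\le1.$$

We say that $f$ has *finite type along* $\mathcal M$ at $\bar x$ if the set of these functions, for $x\in\mathcal M$ near $\bar x$ and small $t>0$, has finite dimension.

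By rescaling $t$, the unit ball may be replaced by any ball centered at $0$.

LEMMA 3.1. (i) *If $f$ has finite type along $\mathcal M$ at $\bar x=\Phi(\tilde x)$, and $\Phi$ and $\varphi$ are $C^2$, then $f\circ\Phi+\varphi$ has finite type along $\Phi^{-1}(\mathcal M)$ at $\tilde x$.*

(ii) *A lower-$C^2$ function has finite type along $\{\bar x\}$.*

(iii) *A definable locally Lipschitz function has finite type along every set.*

PROOF. (i) We have, uniformly,

$$\Delta_{x,t}(f\circ\Phi+\varphi)(h)=\Delta_{\Phi(x),t}f(D\Phi(x)h)+D\varphi(x)h+O(t).$$

The sum of the first two terms depends in a Lipschitz way on a difference quotient of $f$, a bounded matrix and a bounded vector. So the quotients with $t\le\delta$ are covered by polynomially many (in $1/\delta$) balls of radius $K\delta$. The same holds for $t\ge\delta$, because there the quotient is a Lipschitz function of $(x,t)$ with constant $K/\delta$.

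(ii) By (i) we may assume that $f$ is convex. Then $\Delta_{\bar x,t}f$ is pointwise monotone in $t$. If $I(t)$ is its integral over the unit ball, (3.1) gives

$$\|\Delta_{\bar x,t}f-\Delta_{\bar x,t'}f\|_\infty^{n+1}\le K|I(t)-I(t')|.$$

Since $I$ is bounded, $K\delta^{-(n+1)}$ balls of radius $\delta$ suffice.

(iii) The subgraphs of the quotients, intersected with a fixed bounded cylinder containing their graphs, form a definable family of sets. Every definable family is a Vapnik–Chervonenkis class (Laskowski 1992). For any probability measure $\mu$, such a class has finite dimension in the pseudometric $\mu(A\triangle A')$ (Dudley 1978, §7). Taking normalized Lebesgue measure, we see that the quotients form a set of finite dimension in $L^1$. Now apply (3.1). □

LEMMA 3.2. *Let $X$ be a bounded subset of $C(H)\times\mathbb R^l$ of finite dimension, whose first components have a common Lipschitz constant. For every $\theta>0$ there is a bounded continuous mapping $S$ of $X$ into some $\mathbb R^N$ such that*

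$$\|z-z'\|^\theta\le\|S(z)-S(z')\|^2,\qquad z,z'\in X.$$

PROOF. The closure of $X$ is a compact set of finite dimension in the Hilbert space $L^2(H)\times\mathbb R^l$. For such a set there is a bounded linear mapping $\Pi$ into some $\mathbb R^{N_1}$ that is one-to-one on the set and has a Hölder continuous inverse there (Foias and Olson 1996; see also Hunt and Kaloshin 1999). By (3.1), $\|z-z'\|\le K\|\Pi z-\Pi z'\|^\gamma$ on $X$, in the original norm, for some $\gamma>0$.

For each $\eta\in(0,1)$ there is a mapping $A\colon\mathbb R^{N_1}\to\mathbb R^N$ such that $\|A(y)-A(y')\|$ lies between two positive multiples of $\|y-y'\|^\eta$ (Assouad 1983). Take $2\eta\le\gamma\theta$, and let $S$ be a large multiple of $A\circ\Pi$. □

We also need partitions of unity. Let $0\le d<n$, and write $x=(u,v)$ and $h=(h_u,h_v)$ in $\mathbb R^d\times\mathbb R^{n-d}$. A *cell* is a pair $q=(a,r)$ with $r=2^{-j}$, $j\in\mathbb Z$, and $a\in r\mathbb Z^d$. Put $T_q(h):=(a,0)+rh$ and

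$$G:=\{\|h_u\|_\infty\le\tfrac12,\ 1\le\|h_v\|\le2\},\qquad G':=\{\|h_u\|_\infty<1,\ \tfrac12<\|h_v\|<4\}.$$

We call $T_q(G)$ the *core* of $q$ and $T_q(G')$ its *region*. The cores cover $\{v\ne0\}$. The *color* of $q$ is $(j\bmod3,\ a/r\bmod2)$. There are finitely many colors, and distinct cells of one color have disjoint regions.

Fix a smooth $b\colon\mathbb R^n\to[0,1]$ equal to one on $G$, with compact support in $G'$, and let $b_q:=b\circ T_q^{-1}$. For a color $c$, viewed as a set of cells, define on $\{v\neq0\}$

$$\chi^c_q:=\mathbf 1_{\{q\in c\}}\,b_q+\Big(1-\sum_{q'\in c}b_{q'}\Big)\frac{b_q}{\sum_{q'}b_{q'}}.$$

For each $c$, these functions form a partition of unity subordinate to the regions, with $\|D^l\chi_q^c\|\le K_lr^{-l}$. Moreover,

$$\chi^c_q=1\ \text{ on the core of } q,\ \text{ whenever } q\in c.\tag{3.2}$$

**4. Amenability and partial smoothness.** Statements (a) and (b) follow from a single construction. A minorant built at one cell is copied to all other cells. The copies are then lowered by a penalty which vanishes at the original cell, and which Lemma 3.2 allows us to write with finitely many coefficients.

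PROPOSITION 4.1. *Let $f$ be lower-$C^2$ near $\bar x$, and let $\mathcal M\ni\bar x$ be a $C^2$ manifold on which $f$ is $C^2$. Suppose that either $\mathcal M=\{\bar x\}$, or $f$ is partly smooth and of finite type along $\mathcal M$ near $\bar x$. Then near $\bar x$*

$$f=\varphi+g_0\circ F_0,$$

*where $\varphi$ is $C^2$, $g_0$ is real valued and sublinear on some $\mathbb R^m$, and $F_0$ is a $C^1$ mapping that vanishes on $\mathcal M$.*

PROOF. By Lemma 3.1(ii), $f$ has finite type along $\mathcal M$ in both cases. We may assume that $d:=\dim\mathcal M<n$.

*Step 1: Normalization.* Make a $C^2$ change of variables so that $\mathcal M=\{v=0\}$, and subtract $f(u,0)$. The hypotheses are preserved, by Lemma 3.1(i). Now $f(u,0)=0$, and hence $\partial f(u,0)=\{0\}\times C(u)$, where $C(u)$ depends continuously on $u$. Write $\sigma_u:=\sigma_{C(u)}$.

If $d>0$, then $C(0)$ has nonempty interior by (P2). After subtracting a linear function of $v$, we may then assume that $\sigma_u(v)\ge\kappa\|v\|$ for some $\kappa>0$ and all $u$ near $0$. The functions $h\mapsto\sigma_u(h_v)$ are uniform limits of difference quotients along $\mathcal M$, so they form a set of finite dimension. Lemma 3.2 gives a continuous mapping $u\mapsto S(u)\in\mathbb R^N$ with

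$$|\sigma_{u'}(v)-\sigma_u(v)|\le\kappa\|S(u')-S(u)\|^2\|v\|.$$

For $u,u'$ near $0$ we have $\|S(u')-S(u)\|\le1$, and comparison of support functions yields

$$\big(1-\|S(u')-S(u)\|^2\big)C(u)\subset C(u').\tag{4.1}$$

If $d=0$, then (4.1) holds with $S:=0$.

*Step 2: Data attached to the cells.* Let $H$ be a closed ball centered at $0$ and containing $2G'$. Take $\mathcal O$ small, and consider only cells whose regions meet $\mathcal O$. For these cells $\|a\|$ and $r$ are small. For $q=(a,r)$ put

$$f_q(h):=f(T_qh)/r\quad(h\in H),\qquad\varepsilon_q:=r+\max_{h\in H}|f_q(h)-\sigma_a(h_v)|.$$

Let $f+\rho\|\cdot\|^2$ be convex. As $t\downarrow0$, the continuous functions $f(u,tv)/t+\rho t\|v\|^2$ decrease to the continuous function $\sigma_u(v)$. By Dini's theorem the convergence is locally uniform in $(u,v)$. Therefore

$$\varepsilon_q\to0\ \text{ as } r\to0,\ \text{ uniformly in } a.\tag{4.2}$$

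The triples $z_q:=(f_q,S(a),\varepsilon_q)$ form a set of finite dimension. Fix $\theta\in(0,1)$. By Lemma 3.2 there is a bounded family of vectors $Z_q$ in a Euclidean space such that

$$\|z_{q'}-z_q\|^{1-\theta}\le\|Z_{q'}-Z_q\|^2.\tag{4.3}$$

*Step 3: A minorant at one cell.* Let $p\in\mathcal O\setminus\mathcal M$. All constants below are independent of $p$. Choose a cell $q=(a,r)$ with $p=T_q(h^0)$, $h^0\in G$, and a subgradient $\xi\in\partial f(p)$. Let $\ell(h):=f_q(h^0)+\xi^T(h-h^0)$. Then

$$\ell(h)-\rho r\|h-h^0\|^2\le f_q(h)\quad\text{on } H,\ \text{ with equality at } h^0.\tag{4.4}$$

Hence $\ell(h)\le\sigma_a(h_v)+K\varepsilon_q$ on $H$, while $\ell(h^0)\ge\sigma_a(h^0_v)-\varepsilon_q$. Apply the first inequality at $0$ and at $2h^0$, and use $\ell(0)=2\ell(h^0)-\ell(2h^0)$. This gives $|\ell(0)|\le K\varepsilon_q$.

It follows that $\xi^Th\le\sigma_a(h_v)+K\varepsilon_q$ on the unit ball. That is, $\|\xi-(0,\lambda)\|\le K\varepsilon_q$ for some $\lambda\in C(a)$. Since $r\le\varepsilon_q$, the left-hand side of (4.4) can be written as

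$$\lambda^Th_v+\varepsilon_qE(h),$$

where $E$ is a quadratic polynomial with coefficients bounded by $K$.

*Step 4: Minorants at all cells.* For a cell $q'=(a',r')$ let

$$R_{q'}(h):=\big(1-\|S(a')-S(a)\|^2\big)\lambda^Th_v+\varepsilon_{q'}E(h).$$

We estimate $R_{q'}-f_{q'}$ on $H$ in two ways. By (4.1), the first term of $R_{q'}$ is at most $\sigma_{a'}(h_v)$, so

$$R_{q'}-f_{q'}\le K\varepsilon_{q'}.$$

On the other hand, $R_q\le f_q$ by (4.4), so

$$R_{q'}-f_{q'}\le(R_{q'}-R_q)+(f_q-f_{q'})\le K\|z_{q'}-z_q\|.$$

The minimum of the two bounds is at most their weighted geometric mean. By (4.3) there is therefore a constant $K_1$ such that, for every $q'$,

$$P_{q'}:=R_{q'}-K_1\varepsilon_{q'}^\theta\|Z_{q'}-Z_q\|^2\le f_{q'}\quad\text{on } H.$$

Also $P_q(h^0)=f_q(h^0)$. With $c$ the color of $q$, define

$$\psi_p(x):=\sum_{q'}\chi^c_{q'}(x)\,r'P_{q'}(T_{q'}^{-1}x)\quad(x\in\mathcal O\setminus\mathcal M),\qquad\psi_p:=0\ \text{ on }\mathcal M.$$

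Off $\mathcal M$, the value $\psi_p(x)$ is a convex combination of numbers not exceeding $f(x)$. Thus $\psi_p\le f$ on $\mathcal O$, and $\psi_p(p)=f(p)$ by (3.2). Consequently $f=\sup_p\psi_p$.

*Step 5: Finite dimensionality and smoothness.* Expand the two squared norms in $P_{q'}$. Each $\psi_p$ is then a linear combination, with bounded coefficients, of finitely many functions that do not depend on $p$. These functions, extended by zero to $\mathcal M$, are of two kinds:

$$\sum_{q'}\chi^c_{q'}(x)\,\beta(a')\,v_i,\qquad\qquad\sum_{q'}\chi^c_{q'}(x)\,r'w_{q'}\,(T_{q'}^{-1}x)^\mu.\tag{4.5}$$

Here $c$ is any color and $\mu$ is a multi-index with $|\mu|\le2$. The function $\beta$ is $1$, a coordinate of $S$, or $\|S\|^2$. The weight $w_{q'}$ is either $\varepsilon_{q'}$, or the product of $\varepsilon_{q'}^\theta$ with $1$, a coordinate of $Z_{q'}$, or $\|Z_{q'}\|^2$.

All these functions are continuous, and smooth off $\mathcal M$. At $x=(u,v)$ only boundedly many cells contribute. For them, $r'$ is comparable to $\|v\|$ and $\|a'-u\|\le K\|v\|$. Since $\sum\nabla\chi^c_{q'}=0$, a function of the first kind has gradient

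$$\Big(\sum_{q'}\chi^c_{q'}(x)\beta(a')\Big)\nabla v_i+v_i\sum_{q'}\big(\beta(a')-\beta(u)\big)\nabla\chi^c_{q'}(x).$$

By continuity of $\beta$, this tends to $\beta(u_0)\nabla v_i$ as $x\to(u_0,0)$. The gradient of a function of the second kind is bounded by $K\max|w_{q'}|$ over the contributing cells, and this tends to zero by (4.2).

So all the gradients extend continuously to $\mathcal M$. Integration along segments not contained in $\mathcal M$, followed by a passage to the limit, shows that the functions (4.5) are $C^1$ on $\mathcal O$. Remark 1.1 now gives $g_0$ and $F_0$. The terms subtracted in Step 1 form $\varphi$. □

Recall that $f$ is *amenable* at $\bar x$ if locally $f=g_1\circ F_1$, where $F_1$ is $C^1$, $g_1$ is proper, convex and lower semicontinuous, and no nonzero normal $y$ to $\operatorname{dom}g_1$ at $F_1(\bar x)$ satisfies $DF_1(\bar x)^*y=0$ (Rockafellar and Wets 1998, Definition 10.23).

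THEOREM 4.1. *Let $f$ be real valued near $\bar x$.*

(i) *The function $f$ is $C^1$-decomposable at $\bar x$ if and only if it is amenable at $\bar x$. In particular, real-valued convex functions and lower-$C^2$ functions are $C^1$-decomposable at every point.*

(ii) *Let $f$ be lower-$C^2$ and $0<\alpha\le1$. If*

$$f(\bar x+h)-f(\bar x)-f'(\bar x,h)=O(\|h\|^{1+\alpha}),\tag{4.6}$$

*then for every $\alpha'\in(0,\alpha)$ there is a decomposition with $F\in C^{1,\alpha'}$. Conversely, a decomposition with $F\in C^{1,\alpha}$ implies* (4.6).

PROOF. (i) A decomposition with real-valued $g$ is an amenable representation. Conversely, let $f=g_1\circ F_1$ be amenable, and let $y$ be normal to $\operatorname{dom}g_1$ at $F_1(\bar x)$. Since $f$ is finite near $\bar x$, the function $y^TF_1$ has a local maximum at $\bar x$. Hence $DF_1(\bar x)^*y=0$, and so $y=0$. Thus $g_1$ is finite near $F_1(\bar x)$.

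Apply Proposition 4.1 to $g_1$, with $\mathcal M=\{F_1(\bar x)\}$. The term $\varphi$ is absorbed by appending its increment to $F_0$ and taking $g(y,t):=g_0(y)+t$. Composition with $F_1$ gives (1.1).

(ii) Use the proof of Proposition 4.1 with $d=0$ and $\theta:=\alpha'/\alpha$. By (4.6), $\varepsilon_q=O(r^\alpha)$, so all weights are $O(r^{\alpha'})$. The functions of the first kind in (4.5) are linear. Those of the second kind have gradient $O(\|x\|^{\alpha'})$ and Hessian $O(\|x\|^{\alpha'-1})$, and hence are $C^{1,\alpha'}$. The converse follows from (1.4) and the Lipschitz continuity of $g$. □

Strong semismoothness implies (4.6) with $\alpha=1$, by integration along rays. For lower-$C^2$ functions, part (ii) is therefore a converse of Shapiro (2003, Proposition 3.2), with an arbitrarily small loss of smoothness.

REMARK 4.1. Let $\Omega$ be any closed convex set and $\bar x\in\Omega$. Write $\operatorname{dist}_\Omega=g\circ F$ near $\bar x$ as in Theorem 4.1, and consider the closed convex cone $Q:=\{g\le0\}$. Then $\Omega$ coincides with $F^{-1}(Q)$ near $\bar x$. Since $g$ and $F$ are locally Lipschitz, $\operatorname{dist}_\Omega$ and $\operatorname{dist}_Q\circ F$ bound each other up to constant factors. So the exact penalty of Shapiro (2003, Example 2.5) is available, with a $C^1$ mapping, for every closed convex set.

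THEOREM 4.2. *Let $f$ be lower-$C^2$ near $\bar x$, and let $\mathcal M\ni\bar x$ be a $C^2$ manifold on which $f$ is $C^2$. Suppose that $f$ is definable or, more generally, of finite type along $\mathcal M$. Then $f$ is partly smooth along $\mathcal M$ near $\bar x$ if and only if it has a $C^1$ decomposition at $\bar x$ that is clean along $\mathcal M$.*

PROOF. For any decomposition, (1.4) gives

$$DF(\bar x)^{-1}L=\{h: f'(\bar x,h)+f'(\bar x,-h)=0\}.\tag{4.7}$$

If the decomposition is clean, then (P2) follows from (4.7), and (P1) follows from (1.4) and the continuity of $DF$.

Conversely, let $f$ be partly smooth. By Lemma 3.1(iii), Proposition 4.1 applies. Put $F:=(F_0,\varphi-\varphi(\bar x))$ and $g(y,t):=g_0(y)+t$. Then $F$ maps $\mathcal M$ into $\{0\}\times\mathbb R\subset L$, and hence $T_{\mathcal M}(\bar x)\subset DF(\bar x)^{-1}L$. The reverse inclusion follows from (P2) and (4.7). □

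The mapping $F$ obtained here need not be definable. Partial smoothness is known to be generic in tame optimization (Bolte et al. 2011), and the usual dimension count transfers this to decompositions.

COROLLARY 4.1. *Let $f$ be definable and lower-$C^2$ on an open subset of $\mathbb R^n$. For all $\xi$ outside a definable set of dimension less than $n$, every stationary point of $f(x)-\xi^Tx$ lies on a $C^2$ manifold along which $f$ has a clean $C^1$ decomposition at that point.*

PROOF. On any definable manifold, $\partial f$ is upper semicontinuous and compact valued, and hence continuous on a dense subset (Fort's theorem). That subset is definable, so its complement has lower dimension. By cell decomposition and induction on dimension, the domain is a finite union of definable $C^2$ manifolds on each of which $f$ is $C^2$ and (P1) holds.

On such a manifold, of dimension $d$, condition (P2) fails at $x$ exactly when $\dim\partial f(x)<n-d$. The union of these subdifferentials has dimension less than $n$. Exclude these sets and apply Theorem 4.2. □

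**5. Higher-order analysis.** For $k\ge2$ decomposability is a real restriction, even for convex functions. We show that it is governed by the ties of Definition 1.3.

THEOREM 5.1. *Let $k\ge2$, and let $f$ be real valued near $\bar x$.*

(i) *If $f$ is $C^k$-decomposable at $\bar x$, then it has ties of order $k$ at $\bar x$ with some modulus.*

(ii) *If $f$ has ties of order $k$ at $\bar x$ with a modulus $\omega(s)=O(|\log s|^{-\gamma})$, $\gamma>0$, then it is $C^k$-decomposable at $\bar x$.*

PROOF. (i) Given a small $p\ne0$, choose a piece $\psi$ with $\psi(p)=f(p)$. Let $T$ be its Taylor polynomial of order $k$ at $0$. If $\omega$ is a suitable multiple of the modulus of continuity of $D^kF$ at $0$, then

$$\|D^2(\psi-T)(x)\|\le\omega(\|x\|)\|x\|^{k-2}.$$

Let $b:=\nabla(\psi-T)(p)$. A multiple of a reflection gives a symmetric matrix $Q$ with $Qp=b$ and $\|Q\|=\|b\|/\|p\|\le\omega(\|p\|)\|p\|^{k-2}$.

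Put $P(x):=T(x)+\frac12x^TQx$. The gradient of $\psi-P$ vanishes at $0$ and at $p$, and its Hessian has norm at most $2\omega(s)s^{k-2}$ on the ball of radius $s\ge\|p\|$. Hence (1.3) holds with $\psi$ in place of $f$. Since $f\ge\psi$, with equality at $0$ and $p$, it holds for $f$.

(ii) We use the cells of §3 with $d=0$. They are indexed by integers $i$, with $r_i=2^{-i}$. Take $\mathcal O$ so small that every cell whose region meets it has $i$ large and $6r_i\le\delta$. Put $w_i:=i^{-\gamma/2}$ and $e_i:=w_i^2r_i^{k-2}$. For $i<j$ we have $1/i-1/j\ge1/(2i^2)$. Lemma 3.2, applied to the set $\{1/i\}$ with exponent $\gamma/4$, therefore gives, after rescaling, bounded vectors $Z_i$ with

$$\|Z_i-Z_j\|^2\ge w_i+w_j,\qquad i\ne j.\tag{5.1}$$

Let $p\in\mathcal O$ lie in the core of cell $j$, of color $c$. Take $P$ as in (1.3), normalized by $P(0)=0$. For $x$ in the region of cell $i$ we have $s\le6\max\{r_i,r_j\}$, so $\omega(s)s^{k-2}\le K_1(e_i+e_j)$ for a constant $K_1$. Put $\tilde P(x):=P(x)-K_1e_j\|x\|^2$. Then (1.3) with $y=0$ gives

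$$f-\tilde P\ge-16K_1w_i^2r_i^k\quad\text{on the region of cell } i.\tag{5.2}$$

Taking $(x,y)=(p,0)$ and $(x,y)=(0,p)$ in (1.3), we get $|(f-P)(p)|\le Kw_j^2r_j^k$. On the region of cell $j$, (1.3) with $y=p$ gives

$$(f-\tilde P)(x)\ge(f-P)(p)-2K_1e_j\|x-p\|^2+K_1e_j\|x\|^2=:w_j^2r_j^kE(x/r_j),\tag{5.3}$$

with equality at $p$. Here $E$ is a quadratic polynomial whose coefficients are bounded independently of $p$. Define $\psi_p(0):=0$ and

$$\psi_p(x):=\tilde P(x)+\sum_i\chi^c_i(x)\,r_i^kw_i\Big[w_jE(x/r_i)-K_2\|Z_i-Z_j\|^2\Big].$$

For $i=j$, the factor multiplying $\chi_i^c$ is the right-hand side of (5.3). For $i\ne j$ and $K_2$ large, (5.1) shows that on the region of cell $i$ this factor is at most the right-hand side of (5.2). Hence $\psi_p\le f$ on $\mathcal O$, and $\psi_p(p)=f(p)$ by (3.2).

Each $\psi_p$ is a combination, with bounded coefficients, of the monomials of degree $1$ to $k$ and of the finitely many functions

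$$\sum_i\chi^c_i(x)\,r_i^kw_i\beta_i\,(x/r_i)^\mu,\qquad|\mu|\le2,$$

where $\beta_i$ is $1$, a coordinate of $Z_i$, or $\|Z_i\|^2$. For $l\le k$, their derivatives of order $l$ are $O(w_ir_i^{k-l})$ on the region of cell $i$. These tend to zero as $x\to0$, so the functions are $C^k$. Remark 1.1 completes the proof. □

For instance, $f(x)=(\max\{x,0\})^2$ is fully amenable but not $C^2$-decomposable at $0$. Indeed, let $p>0$ and $P(x)=\lambda x+ax^2$. Then (1.3) forces $\lambda=0$ and $a\le\omega(2p)$ when $y=0$, and it forces $a=1$ when $y=p$. So the decomposable class contains all real-valued amenable functions for $k=1$, and omits some fully amenable ones for $k=2$.

REMARK 5.1. The proof of (i) also applies when $F$ takes values in a Banach space and $g$ is continuous and sublinear, since the Hahn–Banach theorem supplies the pieces. If $D^kF$ is Hölder continuous, then (ii) yields a finite dimensional $C^k$ decomposition. This covers functions such as $\max_{t\in\Theta}G(x,t)$ and $\int_\Theta|G(x,t)|\,d\mu(t)$, where $G(\bar x,\cdot)=0$ and $x\mapsto G(x,\cdot)$ has this smoothness in $C(\Theta)$ or $L^1(\mu)$, respectively.

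By Example 2.5, the condition on the modulus in (ii) cannot be dropped in general. It can be dropped for functions definable in a polynomially bounded structure. Recall that in such a structure every positive definable function $\tau(\varepsilon)$ exceeds a power of $\varepsilon$ for small $\varepsilon>0$. Semialgebraic functions, and continuous subanalytic functions on a closed ball, are definable in such structures (van den Dries and Miller 1996).

THEOREM 5.2. *Let $k\ge2$, and let $f$ be real valued near $\bar x$ and definable there in a polynomially bounded o-minimal structure. Then $f$ is $C^k$-decomposable at $\bar x$ if and only if it has ties of order $k$ at $\bar x$ with some modulus. For semialgebraic $f$ and a point $\bar x$ given by formulas with rational coefficients, this property is algorithmically decidable.*

PROOF. By Theorem 5.1, for the equivalence it suffices to improve an arbitrary modulus to a power. After rescaling, $f$ is definable on the closed unit ball. Let $K$ be the constant of Definition 1.3.

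For $p\ne0$ and $\varepsilon,t\in(0,1]$, let $\mathcal A(p,\varepsilon,t)$ be the set of polynomials of degree at most $k$, with coefficients bounded by $K$, that satisfy (1.3) with $\varepsilon$ in place of $\omega(s)$ and $t$ in place of $\delta$. This set is convex and compact. Let $N-1$ be the dimension of the space of polynomials of degree at most $k$. Consider the statement

$$\Phi_N(\varepsilon_1,t_1,\dots,\varepsilon_N,t_N):\qquad\bigcap_{i=1}^N\mathcal A(p,\varepsilon_i,t_i)\ne\emptyset\ \text{ for all } p\ne0.$$

Define $\Phi_{i-1}$ recursively as "for every $\varepsilon_i$ there is $t_i$ such that $\Phi_i$ holds." Each $\Phi_i$ is a definable condition, and it remains true when the $\varepsilon$'s increase and the $t$'s decrease. The ties imply $\Phi_0$: choose $t_i\le\delta$ with $\omega(t_i)\le\varepsilon_i$.

Assuming only $\Phi_0$, we show by induction on $i$ that there is a positive integer $A$ such that

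$$\Phi_i(\varepsilon_1,\varepsilon_1^A,\dots,\varepsilon_i,\varepsilon_i^A)\ \text{ holds whenever }\ \tfrac12\ge\varepsilon_1\ge\dots\ge\varepsilon_i>0.\tag{5.4}$$

For $i=0$ this is $\Phi_0$. Suppose that (5.4) holds for some $i<N$, and fix $\varepsilon\in(0,\frac12]$. Given $\frac12\ge\varepsilon_1\ge\dots\ge\varepsilon_i\ge\varepsilon$, round each $\varepsilon_l$ down to a power of two $\eta_l$, so that $\varepsilon_l^2\le\eta_l\le\varepsilon_l$. Only finitely many rounded tuples occur. Applying (5.4) to each of them and using monotonicity, we find one $t>0$ such that

$$\Phi_{i+1}(\varepsilon_1,\varepsilon_1^{2A},\dots,\varepsilon_i,\varepsilon_i^{2A},\varepsilon,t)$$

holds for all these tuples $(\varepsilon_1,\dots,\varepsilon_i)$. The supremum $\tau(\varepsilon)$ of such $t\le1$ is a positive, nondecreasing and definable function of $\varepsilon$. Hence $\tau(\varepsilon)>\varepsilon^{A'}$ on $(0,\frac12]$ for some integer $A'\ge2A$. This proves (5.4) for $i+1$, with $A'$ in place of $A$.

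For $i=N$, (5.4) says that for each $p$ any $N$ of the sets $\mathcal A(p,\varepsilon,\varepsilon^A)$, $0<\varepsilon\le\frac12$, have a common point. By Helly's theorem all of them do. A common point satisfies (1.3) with $\omega(s)=s^{1/A}$ and $\delta=2^{-A}$, as required.

The argument shows that $C^k$-decomposability is equivalent to the sentence "$\Phi_0$ holds for some $K$." For semialgebraic $f$ this is a first-order sentence over the real field, so it is decidable by Tarski's theorem. □

From order four on, no assumption on $f$ or on a modulus is needed.

THEOREM 5.3. *For a function $f$ that is real valued near $\bar x$, the following are equivalent.*

(i) *$f$ is $C^4$-decomposable at $\bar x$.*

(ii) *$f$ has ties of order four at $\bar x$ with $\omega=0$.*

(iii) *Representation* (1.1) *holds with a real-valued sublinear $g$ and $F(x):=\big((x-\bar x)^\mu\big)_{1\le|\mu|\le4}$.*

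*In particular, the classes of $C^k$-decomposable functions coincide for $4\le k\le\infty$.*

PROOF. Assume (i). Take a ball $\mathcal O$ about $0$ on which the derivatives of all pieces, up to order four, are uniformly bounded. Let $p=\tau e\in\mathcal O$, with $\tau>0$ and $\|e\|=1$, and let $\psi$ be a piece with $\psi(p)=f(p)$. Write $x=te+w$ with $w\perp e$.

Let $a(t)$ be the cubic Hermite interpolant of $\psi(te)$ with double nodes $0$ and $\tau$. Let $b(t)$ be the affine interpolant of $\nabla\psi(te)$ at $0$ and $\tau$. Their Newton coefficients are divided differences, and so are bounded independently of $p$. The interpolation error formulas and Taylor's theorem give, with one constant $K$,

$$|\psi(te)-a(t)|\le Kt^2(t-\tau)^2,\qquad\|\nabla\psi(te)-b(t)\|\le K|t(t-\tau)|,$$

$$\psi(x)\ge\psi(te)+\nabla\psi(te)^Tw-K\|w\|^2.$$

Hence, on $\mathcal O$,

$$f(x)\ge\psi(x)\ge P(x):=a(t)+b(t)^Tw-2K\big[t^2(t-\tau)^2+\|w\|^2\big].$$

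The polynomial $P$ has degree at most four and bounded coefficients, and it equals $f$ at $0$ and at $p$. This proves (ii).

Assume (ii), and normalize $P(0)=0$. For $\|p\|<\delta/2$, both $0$ and $p$ minimize $f-P$ on the ball of radius $\delta/2$. So $P\le f$ there, with equality at $p$, and Remark 1.1 gives (iii). Finally, (iii) implies $C^k$-decomposability for every $k$. □

By Example 2.2, the number four cannot be lowered. Two questions remain. For $k=2,3$ and arbitrary $f$, we do not have a single condition that is both necessary and sufficient. Also, a clean decomposition forces the subdifferentials along $\mathcal M$ to form a set of finite dimension, as in Example 2.4, and we do not know whether this weaker property can replace finite type in Theorem 4.2.
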